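\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\title{Lock-in from the First Round: A Short Proof of the Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people and language models learn from one another, old evidence can come back looking new. \citet{qiu} model this with Gaussian agents linked by a nonnegative trust matrix. Their main theorem says that everyone learns the truth if the spectral radius is below $1$, and that someone almost surely fails to if it is above $1$. We give a short elementary proof based on one identity: the weight an agent places on the first round of measurements equals the fraction of its precision gained in the latest round. The theorem then reduces to whether the ratio of successive precisions tends to $1$. No variance estimate, Perron--Frobenius theory or zero--one law is needed. The published clause on invertible matrices turns out to be false, and we replace it with a necessary and sufficient condition. The argument also settles spectral radius exactly $1$ for every trust matrix.
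\end{abstract}

\section{Introduction}

\paragraph{Double-Counted Evidence}
A large language model (LLM) that is trained on its users' opinions, and then advises those users, returns their own information to them. If each side treats the other as an independent source, a single measurement is counted many times. Fresh measurements keep arriving as well. When are they enough to correct an early error?

\paragraph{The Lock-in Theorem}
\citet[Theorem 3.2]{qiu} answer this question for a Gaussian model with trust matrix $\W$: the threshold is spectral radius $\rho(\W)=1$. Their argument, the only one for this theorem that we know of, estimates the growth of the precisions, passes to an approximate scalar recursion for the error, solves that recursion, and estimates the variance of the solution. It concludes that the error is almost surely nonzero at each finite time. This is also true below the threshold, so a further step is needed to reach a statement about the limit.

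We avoid computing the distribution of the error at all. Our contributions are as follows.
\begin{itemize}
\item \textbf{A Short Proof (\S\ref{sec:conditions}, Appendix \ref{app:proofs}):} Both directions of the theorem follow from one deterministic criterion.
\begin{center}
\fbox{\parbox{0.85\linewidth}{\textbf{The Ratio Test:} An agent's estimate converges to the truth with probability $1$ if the ratio of its successive precisions tends to $1$, and with probability $0$ otherwise.}}
\end{center}
Beyond Fubini's theorem, we use only the strong law of large numbers and Gelfand's formula $\|\W^k\|^{1/k}\to\rho(\W)$.
\item \textbf{An Exact Statement (\S\ref{sec:conditions}):} We determine which agents lock in, for every nonnegative $\W$. This corrects the published claim about invertible matrices and includes the critical case.
\end{itemize}

\section{Related Work}

\paragraph{Spectral Thresholds in Social Learning}
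The model and the threshold studied here are due to \citet{qiu}. Earlier, \citet{rahimian} showed that spectral radius above $1$ prevents almost sure learning by memoryless Bayesian agents. \citet{anunrojwong} identified the consensus of agents who repeatedly pool beliefs formed from a single round of signals, including Gaussian beliefs. These two results concern strongly connected networks and use Perron--Frobenius theory. Our proof needs no connectivity assumption and no limit of normalized matrix powers.

\paragraph{Influence of Early Signals}
The principle that learning requires each signal's influence to vanish is well established; see \citet{golub}. The closest precedent for our criterion is \citet{dasaratha}. They measure influence by weighted path counts and prove, under a connectedness assumption, that naive agents acting in sequence learn a binary state in probability exactly when every agent's influence vanishes. Our ratio test is an instance of this principle. What shortens the proof here is that only the first round has to be examined, and its influence can be read off the precision.

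\paragraph{Weighted Averages and Nonnegative Matrices}
The convergence half of the ratio test is the classical proof of regularity for N\"orlund means \citep[Chapter IV]{hardy}, applied to matrix weights. The same kind of ratio condition occurs in laws of large numbers for weighted averages \citep{jamison}. At $\rho(\W)=1$ we adapt the observation behind the method of \citet{collatz}: a coordinatewise bound on the ratio of successive iterates survives multiplication by a nonnegative matrix. This spares us the finer asymptotics of matrix powers in \citet{friedland}. None of the theorems in this section is used in our proofs.

\section{Formal Model}\label{sec:formal}

We first recall the model of \citet{qiu}, keeping their notation, and then state the results.

\subsection{Basic Setup}

There are $N$ agents and an unknown number $\mu$. In round $t\ge1$, agent $i$ receives a measurement $o_{i,t}\sim\mathcal N(\mu,\sigma^2)$, where $\sigma>0$ and all measurements are independent. Its \emph{private belief} has mean $\hat\mu_{i,t}=\frac1t\sum_{s=1}^t o_{i,s}$ and precision $p_{i,t}=t\sigma^{-2}$. Its \emph{aggregate belief}, which also incorporates what others report, has mean $\hat\nu_{i,t}$ and precision $q_{i,t}$.

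Bold letters denote vectors indexed by agents, and $\one$ is the all-ones vector. The product $\odot$ and inequalities between vectors are coordinatewise.

\subsection{The Trust Matrix and Belief Dynamics}

The $(i,j)$ entry of $\W\in\mathbb R_{\ge0}^{N\times N}$ is the weight that $i$ gives to the aggregate belief of $j$. Starting from $\bm q_0=\bm 0$, beliefs evolve by
\begin{align}
\bm q_t&=\bm p_t+\W\bm q_{t-1},\label{eq:q}\\
\hat{\bm\nu}_t\odot\bm q_t&=\hat{\bm\mu}_t\odot\bm p_t+\W(\hat{\bm\nu}_{t-1}\odot\bm q_{t-1}).\label{eq:nu}
\end{align}
The precisions are deterministic, and positive for $t\geq1$. We say that agent $i$ \emph{learns} if $\Pr[\hat\nu_{i,t}\to\mu]=1$, and \emph{locks in} if $\Pr[\hat\nu_{i,t}\to\mu]=0$.

Agent $i$ \emph{hears} $j$ if $(\W^k)_{ij}>0$ for some $k\ge0$, that is, if a chain of trust leads from $i$ to $j$. In particular, every agent hears itself. Let $\W_i$ be the principal submatrix of $\W$ on the agents that $i$ hears. The matrix $\W$ is \emph{irreducible} if everyone hears everyone.

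\begin{example}[One-Way Trust]\label{ex:oneway}
The matrix
\[
\W=\begin{pmatrix}2&1\\0&1/2\end{pmatrix}
\]
is invertible and has spectral radius $2$. Agent $2$ hears only itself, so its beliefs are those of a one-agent system with trust matrix $\W_2=(1/2)$.
\end{example}

\subsection{Conditions for Lock-in}\label{sec:conditions}

The theorem of \citet{qiu} has three clauses: some agent locks in if $\rho(\W)>1$; all agents do if $\W$ is also invertible; and all agents learn if $\rho(\W)<1$. Two corrections are unavoidable.
\begin{itemize}
\item The printed statement uses the private mean $\hat\mu_{i,t}$, which tends to $\mu$ almost surely whatever $\W$ is. The intended quantity, and the one analyzed in their proof, is $\hat\nu_{i,t}$.
\item The second clause is false. In Example \ref{ex:oneway} it says that agent $2$ locks in, whereas the third clause, applied to $\W_2$, shows that agent $2$ learns.
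\end{itemize}
Parts (a) and (b) below contain the first and third clauses. Part (c) gives the conclusion of the second clause for every matrix for which that conclusion is true. All proofs are in Appendix \ref{app:proofs}.

\begin{theorem}[Spectral Threshold for Lock-in]\label{thm:main}
Let $\W\in\mathbb R_{\ge0}^{N\times N}$.
\begin{itemize}
\item[(a)] If $\rho(\W)>1$, some agent locks in.
\item[(b)] If $\rho(\W)\le1$, every agent learns.
\item[(c)] Agent $i$ locks in if $\rho(\W_i)>1$, and learns otherwise. In particular, if $\W$ is irreducible and $\rho(\W)>1$, every agent locks in.
\end{itemize}
\end{theorem}

Probability enters the proof only through the following lemma.

\begin{lemma}[Ratio Test]\label{lem:ratio}
Agent $i$ learns if $q_{i,t-1}/q_{i,t}\to1$, and locks in otherwise.
\end{lemma}

The reason is that $1-q_{i,t-1}/q_{i,t}$ is exactly the total weight of the first-round measurements in $\hat\nu_{i,t}$. If this weight vanishes, the law of large numbers takes over. If it does not, convergence to $\mu$ requires one particular measurement to hit one particular value.

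The theorem also yields the human-LLM threshold of \citet[Corollary 3.3]{qiu}, with no separate argument for equality.

\begin{corollary}[One LLM and Its Users]\label{cor:star}
Let $N\ge2$. Suppose that agent $1$, the LLM, gives weight $\lambda_1>0$ to each other agent, that each other agent gives weight $\lambda_2>0$ to agent $1$, and that all remaining weights are zero. Then every agent learns if $(N-1)\lambda_1\lambda_2\le1$, and every agent locks in otherwise.
\end{corollary}

\section{Limitations}

\paragraph{Lock-in Without a Limit}
As in the original theorem, lock-in means almost sure failure to converge to $\mu$. It cannot in general be strengthened to convergence to a false value, because estimates may oscillate forever even in Corollary \ref{cor:star} (see Remark \ref{rem:osc}).

\paragraph{Fixed Trust}
We treat a constant matrix $\W$ and give no convergence rates. The extensions to time-varying trust in the appendix of \citet{qiu} are separate results, which we do not reprove.

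\section{Conclusion}

In this model, the ratio of an agent's successive precisions measures how much the first round still matters, and so decides whether the agent learns. Above the spectral threshold, one eigenvector shows that the ratio cannot tend to $1$ for every agent. Below it, a geometric series shows that it does. One further inequality handles the threshold itself.

\section*{Impact Statement}

This work is mathematical. It clarifies what one stylized model predicts and makes no empirical claim about deployed systems.

\appendix

\section{Mathematical Proofs}\label{app:proofs}

Multiplying all precisions by $\sigma^2$ changes neither the estimates nor the ratios, so we take $\bm p_t=t\one$. Put $\bm S_t=\sum_{s=1}^t(\bm o_s-\mu\one)$. Subtract $\mu$ times \eqref{eq:q} from \eqref{eq:nu}. Unrolling this recursion and \eqref{eq:q} gives
\begin{equation}\label{eq:unroll}
(\hat{\bm\nu}_t-\mu\one)\odot\bm q_t=\sum_{s=1}^t\W^{t-s}\bm S_s,
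\qquad
\bm q_t=\sum_{s=1}^t s\,\W^{t-s}\one,
\qquad
\bm q_t-\bm q_{t-1}=\sum_{s=1}^t\W^{t-s}\one .
\end{equation}

\subsection{Proof of Lemma \ref{lem:ratio}}

\begin{proof}
Fix $i$ and let $h_t=(q_{i,t}-q_{i,t-1})/q_{i,t}$.

\emph{Suppose $h_t\to0$.} By the strong law of large numbers, $\bm S_s/s\to\bm0$ almost surely. On this event, for each $\varepsilon>0$ there is a finite $C$ such that $|S_{j,s}|\le\varepsilon s+C$ for all $j$ and $s$. Since $\W$ is nonnegative, \eqref{eq:unroll} gives
\[
|\hat\nu_{i,t}-\mu|\le\varepsilon+Ch_t .
\]
Hence $\hat\nu_{i,t}\to\mu$.

\emph{Suppose $h_t\not\to0$.} By \eqref{eq:unroll}, $\hat\nu_{i,t}$ is linear in the measurements, and the coefficient of $o_{j,1}$ is the deterministic number
\[
c_{j,t}=\frac1{q_{i,t}}\sum_{s=1}^t(\W^{t-s})_{ij},
\qquad\text{so that}\qquad
\sum_{j=1}^N c_{j,t}=h_t .
\]
Choose $j$ with $c_{j,t}\not\to0$, and fix every measurement except $o_{j,1}$. At most one value of $o_{j,1}$ makes $\hat\nu_{i,t}\to\mu$, since two such values $z\ne z'$ would give $(z-z')c_{j,t}\to0$. But $o_{j,1}$ has no atoms and is independent of the other measurements. By Fubini's theorem, $\Pr[\hat\nu_{i,t}\to\mu]=0$.
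\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $\rho=\rho(\W)$. In each of the three cases we apply Lemma \ref{lem:ratio}.

\emph{Case $\rho>1$.} Take a complex eigenvector $\bm v$ whose eigenvalue has modulus $\rho$, scaled so that $\|\bm v\|_\infty=1$. Choose $j$ with $|v_j|=1$. If $i$ hears $j$, say $(\W^k)_{ij}>0$, then by \eqref{eq:unroll}
\[
q_{i,k+t+1}\ \ge\ (\W^{k+t}\one)_i\ \ge\ (\W^k)_{ij}(\W^t\one)_j\ \ge\ (\W^k)_{ij}\,|(\W^t\bm v)_j|\ =\ (\W^k)_{ij}\,\rho^t .
\]
A sequence whose successive ratios tend to $1$ cannot grow exponentially. So every agent that hears $j$ locks in, including $j$ itself. This proves (a).

\emph{Case $\rho<1$.} By Gelfand's formula, the increments $\bm q_t-\bm q_{t-1}=\sum_{k=0}^{t-1}\W^k\one$ are bounded, while $\bm q_t\ge t\one$. So all ratios tend to $1$, and every agent learns.

\emph{Case $\rho=1$} (not part of the original theorem). By Gelfand's formula and \eqref{eq:unroll}, each $q_{j,t}$ grows subexponentially, and hence so does $Q_t=\prod_j q_{j,t}$. Given $r>1$, there are therefore arbitrarily large $t$ with $Q_t\le rQ_{t-1}$. Choose one with $t\geq 2$ and $t+1\le rt$. Each factor $q_{j,t}/q_{j,t-1}$ of $Q_t/Q_{t-1}$ is at least $1$, so each is at most $r$. Thus $\bm q_t\le r\bm q_{t-1}$, and
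\[
\bm q_{t+1}=(t+1)\one+\W\bm q_t\ \le\ r\,(t\one+\W\bm q_{t-1})=r\bm q_t .
\]
By induction, all later ratios lie in $[1,r]$. As $r>1$ was arbitrary, every agent learns. This completes (b).

For (c), the agents that $i$ hears give no weight to anyone else. They therefore follow \eqref{eq:q}--\eqref{eq:nu} on their own, with trust matrix $\W_i$, and in this smaller system $i$ hears everyone. Apply the three cases to $\W_i$. If $\W$ is irreducible, then $\W_i=\W$ for every $i$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:star}}

\begin{proof}
The matrix is irreducible. For $\eta\ne0$, the equation $\W\bm v=\eta\bm v$ is equivalent to $v_j=\lambda_2v_1/\eta$ for $j\ge2$ together with $\eta^2v_1=(N-1)\lambda_1\lambda_2v_1$. Hence $\rho(\W)=\sqrt{(N-1)\lambda_1\lambda_2}$, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}[Oscillation]\label{rem:osc}
Take $N=2$ and $\lambda_1=\lambda_2=\lambda>1$, and let $K=\sum_{s\ge1}s\lambda^{-s}$. The matrix $\lambda^{-k}\W^k$ is the identity for even $k$ and swaps the coordinates for odd $k$. Dividing \eqref{eq:unroll} by $\lambda^t$ shows that, almost surely, $\hat\nu_{1,t}$ converges along even $t$ and along odd $t$. The two limits differ by
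\[
K^{-1}\sum_{s\ge1}(-\lambda)^{-s}(S_{1,s}-S_{2,s}).
\]
The coefficient of $o_{1,1}$ in this expression is $-1/(K(1+\lambda))\ne0$, so the two limits are almost surely distinct.
\end{remark}

\end{document}
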